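# Sufficient Statistics for Distributed Remote Source Coding in Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which linear statistics a sensor node can encode in place of its measurements when the Gaussian noises at different nodes are correlated. For one hop with decoder side information, and under a nondegeneracy condition on the mixing matrices, a linear statistic preserves the rate-distortion function for all sources and all bounded distortion measures if and only if it retains a certain Krylov subspace. A conditional sufficient statistic can therefore be lossy, and even a scalar source may allow no linear reduction. We then require only that the reduced nodes, using shared randomness, can reproduce the original model at $1-\epsilon$ times the signal-to-noise ratio. When the noise correlation has norm at most $\rho<1$, we find the worst-case dimension needed by two nodes exactly. It grows as $\log(1/\epsilon)$. For any fixed number of nodes greater than two, it lies between two positive powers of $1/\epsilon$.

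## I. Introduction

The nodes of a wireless acoustic sensor network have little power for computation or transmission. It is therefore attractive for a node to fuse its inputs into one short vector and to encode only that vector.

In [1], this idea was developed for a node whose neighbor uses its own measurement as side information. Lemma III.3 of that paper states that a *conditional* sufficient statistic can be encoded with no loss in rate or distortion, and it is applied there to mutually independent noises. Microphones in one room, however, pick up correlated noise. Part of a measurement may then add nothing to the final estimate and still tell the encoder something about what the decoder hears. In this paper, we determine how much a node may discard in that situation.

Without side information, a sufficient statistic is lossless [2]. With side information at both ends, so is a conditional sufficient statistic [3]. With side information only at the decoder, this remains true for Gaussian sources under mean-squared error [4]. It cannot hold for arbitrary distributions, since that would rule out the rate loss found in [5]. For one-shot quantizers and dependent observations, [6] gives a counterexample and sufficient conditions. These works do not identify the smallest lossless statistic or the cost of keeping less.

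Section II formulates the problem. Section III gives a criterion for when two nodes can reproduce one Gaussian model from another. In Section IV, we characterize the lossless linear statistics, under a nondegeneracy condition. Section V treats approximate reproduction, where two nodes and three nodes behave differently. Section VI concludes the paper.

## II. Notation and Problem Formulation

Logarithms are natural and $\operatorname{ran}$ denotes column space. The norm $\|\cdot\|$ is the Euclidean, spectral or $L^2$ norm, as appropriate.

The source emits i.i.d. vectors $x\in\mathbb R^n$. Node $j\in\{1,\dots,N\}$ measures a vector of arbitrary finite length,
$$y_j=A_jx+w_j .$$
The noises are jointly Gaussian, zero-mean and independent of $x$. After local whitening, $w_j$ has covariance $I$. The joint noise covariance is $\Sigma=I+\mathcal K\succ0$, where $\mathcal K$ has zero diagonal blocks and off-diagonal blocks $K_{jl}=E[w_jw_l^T]$. We put $\mathcal A=\operatorname{diag}(A_1,\dots,A_N)$ and call $(\mathcal A,\Sigma)$ a *model*.

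A *linear statistic* is $T_j=V_j^Ty_j$, where the columns of $V_j$ are an orthonormal basis of a subspace $\mathcal S_j$. The statistics again form a model.

For one hop ($N=2$), we write $y,z,A,B,K,T,\mathcal S$ for $y_1,y_2,A_1,A_2,K_{12},T_1,\mathcal S_1$. Let $d$ be a bounded distortion measure with an arbitrary reproduction alphabet. The rate-distortion (RD) function for encoding $T$ with $z$ at the decoder is [5], [7]
$$R_T(D)=\inf\{I(u;T|z):\ u\leftrightarrow T\leftrightarrow(x,z),\ \ E\,d(x,g(u,z))\le D\},$$
where the infimum is over $u$ and the decoder $g$. The problem is to decide when $R_T=R_y$.

The vector $y-Kz$ equals $(A-KB)x$ plus noise of covariance $I-KK^T$ that is independent of $(x,z)$. Hence $C^Ty$ is a conditional sufficient statistic given $z$, where
$$C=(I-KK^T)^{-1}(A-KB).\tag{1}$$

## III. Sufficient Statistics for Correlated Noise

**Definition III.1.** A model *emulates* a second model, with measurements $y_j'$, if there are measurable maps $\phi_j$ and a random element $\omega$, independent of source and noise, such that $(\phi_j(y_j,\omega))_j$ and $(y'_j)_j$ have the same law for every value of $x$.

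This is the coordinated garbling of [8]; see also [9]. Any code for the second model can be run on the emulated measurements with unchanged performance, whatever the source, block length or network topology.

**Lemma III.1.** *The model $(\mathcal A,\Sigma)$ emulates $(\mathcal A',\Sigma')$ if and only if some $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_N)$ satisfies $\Lambda\mathcal A=\mathcal A'$ and $\Lambda\Sigma\Lambda^T\preceq\Sigma'$.*

*Proof.* Given $\Lambda$, take $\phi_j=\Lambda_jy_j+\omega_j$ with $\omega\sim\mathcal N(0,\Sigma'-\Lambda\Sigma\Lambda^T)$.

Conversely, put $\Lambda_j=E[\phi_j(w_j,\omega)w_j^T]$. Differentiating
$$A_j'x=E\big[\phi_j(w_j,\omega)\exp(w_j^TA_jx-\|A_jx\|^2/2)\big]$$
at $x=0$ gives $A_j'=\Lambda_jA_j$. The residual $\phi_j(w_j,\omega)-\Lambda_jw_j$ is uncorrelated with $w_j$. It is uncorrelated with every other $w_l$ because $w_l-K_{lj}w_j$ is independent of $(w_j,\omega)$. Thus $\Sigma'-\Lambda\Sigma\Lambda^T$ is the covariance of the residuals. ∎

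**Definition III.2.** The *efficiency* $\eta$ of $T_1,\dots,T_N$ is the largest $\lambda^2\in[0,1]$ for which they emulate $(\lambda\mathcal A,\Sigma)$.

Thus $\eta$ is the fraction of the signal-to-noise ratio that survives the reduction. By Lemma III.1, $\eta\ge\lambda^2$ exactly when some block-diagonal $\Lambda$ satisfies
$$\operatorname{ran}\Lambda_j^T\subseteq\mathcal S_j,\qquad\Lambda\mathcal A=\lambda\mathcal A,\qquad\Lambda\Sigma\Lambda^T\preceq\Sigma.\tag{2}$$

For one node, emulation is decided by the Fisher information [10]. For two nodes, we need the family
$$F(\tau)=\mathcal A^T\Sigma_\tau^{-1}\mathcal A,\qquad\Sigma_\tau=I+\tau\mathcal K,\qquad|\tau|\le1 .$$
The next theorem is an analogue, for several vectors at once, of Ameur's theorem on contractions of Hilbert couples [11, Thm. 2.1]. We prove it by duality.

**Theorem III.1.** *For $N=2$, the model $(\mathcal A,\Sigma)$ emulates $(\mathcal A',\Sigma')$ if and only if $F(\tau)\succeq F'(\tau)$ for all $|\tau|\le1$.*

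*Proof.* Let $\Lambda$ be as in Lemma III.1. Conjugating by $\operatorname{diag}(I,-I)$ and taking convex combinations gives $\Lambda\Sigma_\tau\Lambda^T\preceq\Sigma'_\tau$. Equivalently, $\Lambda^T(\Sigma_\tau')^{-1}\Lambda\preceq\Sigma_\tau^{-1}$, so $F'(\tau)\preceq F(\tau)$.

Conversely, $F(\tau)\succeq F'(\tau)$ gives a contraction $Z$ with $(\Sigma_\tau')^{-1/2}\mathcal A'=Z\Sigma_\tau^{-1/2}\mathcal A$. For any $c'$, the vector $c=\Sigma_\tau^{-1/2}Z^T(\Sigma_\tau')^{1/2}c'$ then satisfies
$$\mathcal A^Tc=\mathcal A'^Tc',\qquad c^T\Sigma_\tau c\le c'^T\Sigma'_\tau c'.\tag{3}$$

By appending independent noise coordinates, assume that $y'$ and $z'$ have equal length. Let $Q\succ0$ be partitioned like $\Sigma'$. The singular value decomposition of $Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}$ yields bases $(u_l)$, $(v_l)$ and numbers $\tau_l\in[0,1)$ with
$$Q_{11}=\sum u_lu_l^T,\qquad Q_{22}=\sum v_lv_l^T,\qquad Q_{12}=\sum\tau_lu_lv_l^T .$$
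Apply (3) with $\tau=\tau_l$ and $c'_l=(u_l,v_l)$ to obtain $c_l$. Since both families are bases, there is a block-diagonal $\Lambda$ with $\Lambda^Tc_l'=c_l$ for all $l$, and it satisfies $\Lambda\mathcal A=\mathcal A'$. Moreover,
$$\operatorname{tr}(Q\Lambda\Sigma\Lambda^T)=\sum c_l^T\Sigma_{\tau_l}c_l\le\sum c_l'^T\Sigma'_{\tau_l}c_l'=\operatorname{tr}(Q\Sigma').\tag{4}$$

Consider the set of symmetric $X$ such that $X\succeq\Lambda\Sigma\Lambda^T$ for some block-diagonal $\Lambda$ with $\Lambda\mathcal A=\mathcal A'$. It is nonempty and convex, and it is closed because $\Sigma\succ0$. If it missed $\Sigma'$, some $Q\succeq0$ would give $\inf_X\operatorname{tr}(QX)>\operatorname{tr}(Q\Sigma')$. This persists when a small multiple of $I$ is added to $Q$, contradicting (4). ∎

Write $\|u\|_\tau^2=u^T\Sigma_\tau u$ and $V=\operatorname{diag}(V_1,V_2)$. In this norm, $g^TV(V^T\Sigma_\tau V)^{-1}V^Tg$ is the squared length of the projection of $\Sigma_\tau^{-1}g$ on $\mathcal S_1\oplus\mathcal S_2$. For two nodes and $\mathcal A\ne0$, Theorem III.1 therefore gives
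$$1-\eta=\max_{|\tau|\le1}\ \max_{0\ne g\in\operatorname{ran}\mathcal A}\ \min_{u\in\mathcal S_1\oplus\mathcal S_2}\frac{\|\Sigma_\tau^{-1}g-u\|_\tau^2}{\|\Sigma_\tau^{-1}g\|_\tau^2}.\tag{5}$$
Expanding $\Sigma_\tau^{-1}$ in powers of $\tau$ yields the following.

**Corollary III.1.** *The pair $(T,z)$ emulates $(y,z)$ if and only if $\mathcal S$ contains the Krylov subspace*
$$\mathcal V=\operatorname{ran}\,[\,A,\ KB,\ KK^TA,\ KK^TKB,\ (KK^T)^2A,\ \dots].$$

## IV. Rate-Distortion Function

An optimal code need not reproduce the measurements, so one might expect the RD function to tolerate a smaller statistic. We show that it does not.

**Theorem IV.1.** *Assume $A^T(A-KB)\ne0$. For a linear statistic $T$, the following are equivalent:*

1. *$\mathcal S\supseteq\mathcal V$.*
2. *$R_T=R_y$ for every source distribution and every bounded distortion measure.*
3. *$R_T=R_y$ for every source $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$ and every bounded distortion measure.*

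Some assumption is needed, because $y$ is useless to the decoder when $A=KB$.

For $K=0$, the theorem returns the statistic $A^Ty$ of [1]. At the other extreme, suppose that $KK^T$ has distinct eigenvalues and no eigenvector orthogonal to $\operatorname{ran}A$. Then $\mathcal V$ is the whole space, even if $n=1$.

For a small example, take $A=(1,0)^T$, $B=1$ and $K=(0,\rho)^T$ with $0<\rho<1$. Here $C^Ty$ is scalar but $\mathcal V=\mathbb R^2$. So Lemma III.3 of [1] can fail even for jointly Gaussian variables.

### A. Lower Bound

We prove that 3) implies 1) by computing the slope of $R_T$ at zero rate for a suitable distortion measure.

Fix $x\sim\mathcal N(0,\Sigma_x)$ and a vector $\xi$, scaled so that $\zeta=\xi^T(x-E[x|z])$ has unit variance. Put $\kappa=E\cos\zeta=e^{-1/2}$ and $\theta=\cos\zeta-\kappa$. Since $\zeta$ is independent of $z$, we have $E[\theta|z]=0$. The decoder outputs an estimate $\hat x\in\mathbb R$ and a confidence $a\in[0,\delta]$, where $0<\delta\le1$, and pays
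$$d_\delta=1+a^2/2-a\,[\cos(\xi^Tx-\hat x)-\kappa].$$
Let $\sigma_\delta(T)$ be the infimum of those $\sigma>0$ for which $1-E\,d_\delta\le\sigma I(u;T|z)$ holds for all test channels and decoders. It is determined by $R_T$.

For square-integrable $f(y)$ and $k(z)$, define $\mathcal E(f)=E\operatorname{Var}(f|z)$ and $\mathcal B(f,k)=E[fk\theta]$. Neither changes when a constant is added to $f$. Put
$$\chi(T)=\sup\{\mathcal B(f,k):\ f=f(T),\ \mathcal E(f)\le1,\ k\ge0,\ \|k\|\le1\}.\tag{6}$$

We use two properties of the nondegenerate Gaussian pair $(y,z)$. First, its maximal correlation is below one, so $\operatorname{Var}f$ is at most a constant times $\mathcal E(f)$. Second, $p(y,z)/(p(y)p(z))$ is square-integrable under the product of the marginals. As $|\theta|\le2$, the form $\mathcal B$ is Hilbert–Schmidt, hence continuous along pairs of weakly convergent sequences. In particular, the supremum in (6) is attained.

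**Lemma IV.1.** $\lim_{\delta\to0}\sigma_\delta(T)=\chi(T)^2$.

*Proof.* Write $\chi=\chi(T)$. Take bounded $f(T)$ and bounded $k\ge0$. For $0<\pi_0<1$ and small $t>0$, let $u\in\{0,1\}$ have $P(u=1|T)=\pi_0(1+tf)$. Decode with $\hat x=E[\xi^Tx|z]$ and $a=tku$. Then
$$1-E\,d_\delta=\pi_0t^2\big(\mathcal B(f,k)-\tfrac12\|k\|^2\big)+O(t^3),\qquad I(u;T|z)=\frac{\pi_0t^2\,\mathcal E(f)}{2(1-\pi_0)}+O(t^3).$$
Letting $t\to0$ and then $\pi_0\to0$, and optimizing over $f$ and $k$, gives $\sigma_\delta(T)\ge\chi^2$.

Now take any test channel with $I(u;T|z)<\infty$. For almost every value of $u$, the conditional law of $(x,T,z)$ has a density $f(T)$ with respect to its unconditional law. Put $\bar f=E[f|z]$ and $H=E[f\log(f/\bar f)]$. The average of $H$ over $u$ is $I(u;T|z)$.

Fix such a value, so that $a$ and $\hat x$ are functions of $z$. With $\gamma=E[e^{i\zeta}|u,z]-\kappa$,
$$E[\cos(\xi^Tx-\hat x)|u,z]-\kappa\le|\kappa+\gamma|-\kappa\le\operatorname{Re}\gamma+|\gamma|^2/(2\kappa).$$
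Pinsker's inequality gives $E[\bar f|\gamma|^2]\le2H$. Hence
$$1-E[d_\delta|u]\le E[f\cdot(a\theta-a^2/2)]+2\delta H.$$

Set $\Delta=\sqrt f-\sqrt{\bar f}$ and $k=a\sqrt{\bar f}$. Then $\|k\|\le\delta$ and $\mathcal E(\sqrt f)\le\|\Delta\|^2\le H$. Substituting $f=\Delta^2+2\sqrt{f\bar f}-\bar f$ in the term containing $\theta$, we obtain
$$1-E[d_\delta|u]\le2\mathcal B(\sqrt f,k)-\tfrac12\|k\|^2+4\delta H .$$

If the lemma failed, there would thus be a number $\sigma>\chi^2$ and a sequence of triples $(\delta,f,k)$, with $\delta\to0$, such that
$$2\mathcal B(\sqrt f,k)-\tfrac12\|k\|^2>\sigma H.\tag{7}$$
Since $\mathcal B(\sqrt f,k)\le\chi\sqrt H\|k\|$, this forces $H>0$, $\|k\|\le4\chi\sqrt H$ and $H\to0$. Along a subsequence,
$$(\sqrt f-E\sqrt f)/\sqrt H,\qquad k/\sqrt H,\qquad\Delta/\sqrt H$$
converge weakly to $f_*(T)$, $k_*(z)\ge0$ and $\Delta_*$. The difference $f_*-\Delta_*$ is a function of $z$, so $\mathcal E(f_*)\le\|\Delta_*\|^2$.

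Both $\sqrt f$ and $\sqrt{\bar f}$ tend to $1$ in $L^2$. Hence $f/\bar f\to1$ uniformly on events $\Omega$ whose probabilities tend to one. We have $H=E[\bar f\psi(f/\bar f)]$, where $\psi(r)=r\log r-r+1\ge0$ and $\psi(r)\sim2(\sqrt r-1)^2$ as $r\to1$. Therefore $H\ge(2-o(1))\|\Delta1_\Omega\|^2$. Since $\Delta1_\Omega/\sqrt H$ also converges weakly to $\Delta_*$, it follows that $\|\Delta_*\|^2\le1/2$.

Dividing (7) by $H$ and passing to the limit gives
$$\sigma\le\sqrt2\,\chi\|k_*\|-\tfrac12\|k_*\|^2\le\chi^2,$$
a contradiction. ∎

We do not need to find the optimizer in (6). The sign constraint on $k$ tells us enough about it.

**Lemma IV.2.** *If $\chi(T)=\chi(y)$ for every $\xi$, then $\operatorname{ran}M^iC\subseteq\mathcal S$ for all $i\ge0$, where $M=\Sigma_y^{-1}\Sigma_{yz}\Sigma_z^{-1}\Sigma_{zy}$.*

*Proof.* The matrix $M$ is self-adjoint for $\langle v,v'\rangle=v^T\Sigma_yv'$ and has eigenvalues in $[0,1)$. It satisfies $E[E[v^Ty|z]|y]=(Mv)^Ty$.

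By (1), $E[\zeta|y,z]=c^Ty-E[c^Ty|z]$ with $c=C\Sigma_{x|y,z}\xi$. Hence $E[\zeta|y]=h^Ty$ with $h=(I-M)c$. As $\xi$ varies, the vectors $c$ span $\operatorname{ran}C$. Fix $\xi$ with $c\ne0$.

Let $q_v=(v^Ty)^2-E(v^Ty)^2$, so that $E[E[q_v|z]|y]=q_{Mv}$. The pair $(v^Ty-\langle h,v\rangle\zeta,\ z)$ is independent of $\zeta$. Since $E\theta=E[\zeta\theta]=0$ and $E[\zeta^2\theta]=-\kappa$,
$$\mathcal B(q_v,k)=-\kappa\langle h,v\rangle^2E[k].\tag{8}$$
In particular, $\chi=\chi(y)>0$.

Let $(f,k)$ attain $\chi(T)=\chi$. Then $k\ge0$ is nonzero, so $E[k]>0$. The function $f$ also maximizes $\mathcal B(\cdot,k)$ among all functions of $y$ with $\mathcal E\le1$. The first-order condition in the direction $q_v$ reads
$$\mathcal B(q_v,k)=\chi\,E[f\cdot(q_v-q_{Mv})].$$
Apply this to $v,Mv,M^2v,\dots$, sum, and use (8):
$$\chi\,E[fq_v]=-\kappa E[k]\sum_{i\ge0}\langle M^ih,v\rangle^2 .$$

If $\langle v,\mathcal S\rangle=0$, then $v^Ty$ is independent of $T$ and the left side vanishes. So does every term on the right. Thus $M^ih\in\mathcal S$ for all $i$, and $M^ic=\sum_{l\ge i}M^lh\in\mathcal S$. ∎

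**Lemma IV.3.** *Assume $A^T(A-KB)\ne0$. If the conclusion of Lemma IV.2 holds for every $\Sigma_x\succ0$, then $\mathcal S\supseteq\mathcal V$.*

The proof is in the Appendix. Under 3), we have $\sigma_\delta(T)=\sigma_\delta(y)$ for all $\delta$, $\xi$ and $\Sigma_x$, so the three lemmas give 1).

### B. Upper Bound

Assume 1). By Corollary III.1, there are emulated measurements $y'=\phi_1(T,\omega)$ and $z'=\phi_2(z,\omega)$. Apply any test channel for $y$ to $y'$, and call its output $u$. Then $(u,\omega)$ is an admissible auxiliary variable for $T$ and achieves the same distortion. Its rate is
$$I(u,\omega;T|z)=I(u;y'|z,\omega)\le I(u;y',z,\omega|z')=I(u;y'|z').$$
Hence $R_T\le R_y$. The reverse inequality holds because $T$ is a function of $y$. This proves 2), which contains 3). ∎

## V. Approximately Sufficient Statistics

Since an exact reduction may be impossible, we now allow a small loss. Fix $n$ and $0<\rho<1$. For $0<\epsilon<1$, let $r_N(\epsilon)$ be the least $r$ such that every $N$-node model with $\|\mathcal K\|\le\rho$ has linear statistics of dimension at most $r$ per node and efficiency at least $1-\epsilon$.

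Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Define $\rho_m\in(0,1)$ by the degree equation of an elliptic filter of order $m$:
$$\mu(\rho_m)=m\,\mu(\rho),\qquad\mu(\rho)=\pi\,\mathsf K(\sqrt{1-\rho^2})/\mathsf K(\rho).$$
Then $\rho_m^2\le16e^{-m\mu(\rho)}$, and the ratio of the two sides tends to one [12].

**Theorem V.1.** *For two nodes,*
$$r_2(\epsilon)=n\cdot\min\{m\ge1:\rho_m^2\le\epsilon\}.$$
*The value is the same if only the first node must reduce its measurement. In particular, $r_2(\epsilon)\sim n\log(1/\epsilon)/\mu(\rho)$ as $\epsilon\to0$.*

For $\rho=0.99$, keeping $n$ dimensions can cost 17 dB, whereas $5n$ well-chosen dimensions cost less than 0.05 dB, however long the measurement vectors are.

**Theorem V.2.** *For $N\ge3$ and $\Gamma=60N^2$,*
$$N^{-2}\epsilon^{-\alpha}\le r_N(\epsilon)\le nN(4/\epsilon)^{\beta},\qquad\alpha=\frac{\log(N-1)}{2\log(\Gamma^2/\rho)},\quad\beta=\frac{\log(N-1)}{2\operatorname{arcosh}(1/\rho)}.$$
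*For fixed $N$, $\alpha/\beta\to1$ as $\rho\to0$.*

For Theorem V.1, we use Zolotarev's elliptic rational function $\mathcal R=p/q$ of order $m$. Its use for choosing rational Krylov subspaces is well established [13]. It has the following standard properties [12]:

- The polynomials $p$ and $q$ have degree at most $m$, and $q$ is even and positive on $[-1,1]$.
- $|\mathcal R|\le1$ on $[-1,1]$, and $\mathcal R(s_i)=(-1)^i$ at points $1=s_0>\dots>s_m=-1$ with $s_{m-i}=-s_i$.
- $\mathcal R(s)\mathcal R(1/(\rho s))=1/\rho_m$.

By the last property, $1-\rho st$ divides $q(s)q(t)-\rho_mp(s)p(t)$. So for each $|t|\le1$ there is a polynomial $\pi_t$ of degree less than $m$ with
$$1-\rho_m\mathcal R(s)\mathcal R(t)=(1-\rho st)\,\pi_t(s)/q(s).\tag{9}$$

### A. Lower Bounds

*Two nodes.* If $A=I$, fewer than $n$ dimensions give $\eta=0$. It remains to construct, for each $m\ge1$, a model in which $\dim\mathcal S_1<n(m+1)$ implies $1-\eta\ge\rho_m^2$. Define
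$$\nu_i=\frac{q(s_i)}{\prod_{l\ne i}|s_i-s_l|},\qquad S_{ji}=\frac1{1-\rho s_js_i},\qquad\gamma_j=\sum_iS_{ji}\nu_i,\qquad P_{ji}=\frac{S_{ji}\nu_i}{\gamma_j}.$$
The $m$th divided difference of $\pi_{s_j}$ at $s_0,\dots,s_m$ vanishes. By (9), this says that $PJ\mathbf 1=\rho_mJ\mathbf 1$, where $J=\operatorname{diag}((-1)^i)$.

By Cauchy's determinant formula, all minors of $S$ are positive. So $JP^{-1}J$ has positive entries, and its row sums equal $1/\rho_m$. Every eigenvalue of $P$ therefore has modulus at least $\rho_m$. Since $P$ is self-adjoint for the weights $\nu_j\gamma_j$, it shrinks the corresponding norm by no more than this factor. Applied to the vector $(v_i/\sqrt{\nu_i})_i$, this gives
$$\sum_j\nu_j\frac{(a^TW_{s_j}v)^2}{a^TW_{s_j}a}\ge\rho_m^2\sum_j\nu_j\,v^TW_{s_j}v\qquad(v\in\mathbb R^{m+1}),\tag{10}$$
where $a=(\sqrt{\nu_i})_i$ and $W_t=\operatorname{diag}(1/(1-\rho s_it))$.

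Take $A=B=I_n\otimes a$ and $K=I_n\otimes\operatorname{diag}(\rho s_i)$. If $\dim\mathcal S_1<n(m+1)$, choose a nonzero $v=(v^1,\dots,v^n)\perp\mathcal S_1$ and put $\tilde v=(v,0)$. By (5) and the Cauchy–Schwarz inequality,
$$(1-\eta)\,\tilde v^T\Sigma_\tau^{-1}\tilde v\ge\max_{0\ne g\in\operatorname{ran}\mathcal A}\frac{(\tilde v^T\Sigma_\tau^{-1}g)^2}{g^T\Sigma_\tau^{-1}g}.$$
In the coordinates $(y\pm z)/\sqrt2$, the matrix $\Sigma_\tau^{-1}$ splits into $n$ copies each of $W_\tau$ and $W_{-\tau}$. The space $\operatorname{ran}\mathcal A$ is spanned by one copy of $a$ in each summand. The inequality becomes
$$(1-\eta)\sum_{l,\pm}(v^l)^TW_{\pm\tau}v^l\ge\sum_{l,\pm}\frac{(a^TW_{\pm\tau}v^l)^2}{a^TW_{\pm\tau}a}.$$
Sum over $\tau=s_j$ with the weights $\nu_j=\nu_{m-j}$. Then (10) gives $1-\eta\ge\rho_m^2$.

*Three or more nodes.* Put $\rho_*=\rho/\Gamma$, and let $k$ be the largest integer with $\sqrt\epsilon\le(\rho_*/\Gamma)^k$. If $k=0$, the claimed bound is below one, so assume $k\ge1$.

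Index the measurement coordinates by the vertices of a rooted tree of depth $k$. Node 1 owns the root. Each internal vertex has $N-1$ children, one for each node other than its own owner. Let $\mathcal K$ be $\rho_*/N$ times the adjacency matrix, so that $\|\mathcal K\|\le\rho_*$. Only the root coordinate $e_0$ hears the source, and it receives the first component of $x$ with unit gain. Suppose that $\Lambda$ satisfies (2) with $\lambda=\sqrt{1-\epsilon}$.

Fix a leaf $\ell$, and let $j_0,\dots,j_k$ be the owners along the path from the root to $\ell$. Let $L$ be the symmetric block-tridiagonal matrix with zero diagonal blocks and $(i+1,i)$ blocks $K_{j_{i+1}j_i}/2$. Then $\|L\|\le\rho_*$. Put $\tilde\Lambda=\operatorname{diag}(\Lambda_{j_0},\dots,\Lambda_{j_k})$. For $|s|\le1$,
$$\tilde\Lambda(I+sL)\tilde\Lambda^T\preceq I+sL.\tag{11}$$
Indeed, the $(i,l)$ block of the difference is $t_{il}(\Sigma-\Lambda\Sigma\Lambda^T)_{j_ij_l}$, where $(t_{il})$ is tridiagonal with entries $s/2,1,s/2$. That matrix is positive semidefinite, so the Schur product theorem applies.

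Let $\tilde e=(e_0,0,\dots,0)$ and $u_s=(I+sL)^{-1}\tilde e$. Since $\tilde\Lambda\tilde e=\lambda\tilde e$, (11) shows that $b_s=(\tilde\Lambda^T-I)u_s$ satisfies
$$b_s^T(I+sL)b_s\le2(1-\lambda)\,\tilde e^Tu_s\le4\epsilon .$$
Hence $\|b_s\|\le3\sqrt\epsilon$. As $\|\tilde\Lambda\|\le1$, the Taylor polynomial of $b_s$ of degree $2k$ is bounded on $[-1,1]$ by $3\sqrt\epsilon+2\rho_*^{2k}\le5(\rho_*/\Gamma)^k$.

By Bernstein's inequality, this bound grows by a factor of at most $(1+\sqrt2)^{2k}\le6^k$ on the unit circle, and the result bounds every coefficient. The last block of the coefficient of $s^k$ gives
$$\|(\Lambda^T-I)v_\ell\|\le5(12\rho_*/\Gamma)^k,\qquad v_\ell=K_{j_kj_{k-1}}\cdots K_{j_1j_0}e_0 .$$

A walk of $k$ steps from the root to a leaf is determined by its sequence of owners. So $v_\ell$ equals $(\rho_*/N)^k$ at $\ell$ and zero at every other leaf. For $v=\sum_\ell c_\ell v_\ell$ with $c\ne0$, it follows that
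$$\|(\Lambda^T-I)v\|\le5(N-1)^{k/2}(12\rho_*/\Gamma)^k\|c\|<(\rho_*/N)^k\|c\|\le\|v\|.$$
Thus $\Lambda^Tv\ne0$, and $\operatorname{rank}\Lambda\ge(N-1)^k\ge\epsilon^{-\alpha}/N$. Some node therefore keeps at least $N^{-2}\epsilon^{-\alpha}$ dimensions.

### B. Upper Bounds

*Two nodes.* Let $\mathcal S_1$ and $\mathcal S_2$ be spanned by the columns of the upper and lower blocks, respectively, of
$$q(\mathcal K/\rho)^{-1}\mathcal K^i\mathcal A,\qquad0\le i<m .$$
Because $q$ is even, each block has at most $n$ nonzero columns. So both dimensions are at most $mn$.

For $g\in\operatorname{ran}\mathcal A$, the vector $u=\pi_{-\tau}(\mathcal K/\rho)\,q(\mathcal K/\rho)^{-1}g$ lies in $\mathcal S_1\oplus\mathcal S_2$. By (9),
$$\Sigma_\tau^{-1}g-u=\rho_m\mathcal R(-\tau)\,\mathcal R(\mathcal K/\rho)\,\Sigma_\tau^{-1}g .$$
The matrix $\mathcal R(\mathcal K/\rho)$ is a contraction that commutes with $\Sigma_\tau$. Hence (5) gives $1-\eta\le\rho_m^2$, which completes the proof of Theorem V.1. ∎

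*Three or more nodes.* Let $\mathcal U_i$ be the direct sum over $j$ of the spans of all products $K_{jj_1}K_{j_1j_2}\cdots K_{j_{l-1}j_l}A_{j_l}$ with $0\le l\le i$, where $l=0$ gives $A_j$. Each node keeps its part of $\mathcal U_{k-1}$, which has dimension at most $n(N-1)^k$.

For $0\le i<k$, call $\mathcal U_i\cap\mathcal U_{i-1}^\perp$ layer $i$, with $\mathcal U_{-1}=\{0\}$. Call $\mathcal U_{k-1}^\perp$ layer $k$. Since $\mathcal K\mathcal U_i\subseteq\mathcal U_{i+1}$, we have $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ preserves the layers and $\mathcal K_1$ connects adjacent ones.

Put $\vartheta=\operatorname{arcosh}(1/\rho)$, and let $\Lambda$ multiply layer $i$ by $\tanh((k-i)\vartheta)$. This matrix is block-diagonal over the nodes, vanishes on layer $k$, and satisfies $\Lambda\mathcal A=\tanh(k\vartheta)\mathcal A$. The addition formula for $\cosh$ gives
$$\Sigma-\Lambda\Sigma\Lambda=(I-\Lambda^2)^{1/2}\,(I+\mathcal K_0+\mathcal K_1/\rho)\,(I-\Lambda^2)^{1/2}.$$
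Changing signs on the odd layers shows that $\|\mathcal K_0-\mathcal K_1\|=\|\mathcal K\|\le\rho$. Therefore
$$\mathcal K_0+\frac{\mathcal K_1}\rho=\frac{1+\rho}{2\rho}\,\mathcal K-\frac{1-\rho}{2\rho}(\mathcal K_0-\mathcal K_1)$$
has norm at most one, and (2) holds. Thus $1-\eta\le\cosh^{-2}(k\vartheta)\le4e^{-2k\vartheta}$. Taking $k=\lceil\log(4/\epsilon)/(2\vartheta)\rceil$ completes the proof of Theorem V.2. ∎

## VI. Conclusions, Discussions, and Future Work

When $A^T(A-KB)\ne0$, the smallest linear statistic that is lossless for all sources and bounded distortion measures is the projection on $\mathcal V$. It can be much larger than a conditional sufficient statistic. For emulation with a small loss in signal-to-noise ratio and $\|\mathcal K\|\le\rho<1$, the worst-case dimension is logarithmic in $1/\epsilon$ for two nodes and polynomial for three or more.

The lower bounds of Section V concern emulation, which serves every code at once. A particular source and distortion measure may need less, as the quadratic Gaussian case shows. The degenerate case of Theorem IV.1, its extension to nonlinear statistics, and the exact exponent in Theorem V.2 remain open.

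## Appendix

We prove Lemma IV.3. Put $G=A-KB$ and take $\Sigma_x=t\Xi$ with $\Xi\succ0$. The matrix of Lemma IV.2 is
$$M_t=(I+tA\Xi A^T)^{-1}(K+tA\Xi B^T)(I+tB\Xi B^T)^{-1}(K^T+tB\Xi A^T).$$
We have $M_0=KK^T$ and $(I-M_0)C=G$. The derivative at $t=0$ is
$$\dot M=A\Xi A^T(I-M_0)-G\Xi G^T .$$

By assumption, $\operatorname{ran}M_t^iC\subseteq\mathcal S$ for all $t>0$. Letting $t\to0$ shows that $\operatorname{ran}M_0^iG\subseteq\mathcal S$ for all $i$. Next, differentiate $M_t^{j+1}C$ at $t=0$ and remove the terms that begin with $M_0^iG$. This leaves
$$\operatorname{ran}\sum_{i=0}^jM_0^iA\,\Xi A^TM_0^{j-i}G\subseteq\mathcal S .$$

Suppose that $\operatorname{ran}M_0^iA\subseteq\mathcal S$ for all $i<j$. Then $\operatorname{ran}(M_0^jA\,\Xi A^TG)\subseteq\mathcal S$ for every $\Xi\succ0$. Since $A^TG\ne0$, the columns of the matrices $\Xi A^TG$ span $\mathbb R^n$. Hence $\operatorname{ran}M_0^jA\subseteq\mathcal S$, and by induction this holds for all $j$. Finally, $M_0^jKB=M_0^jA-M_0^jG$, so $\mathcal V\subseteq\mathcal S$. ∎
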